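# Solving Unconstrained Convex Problems with Level Sets of Low Metric Entropy, Including Min-Min Problems with Unknown Groups of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that the oracle complexity of smooth convex minimization is controlled by the metric entropy of the level sets. The setting is unconstrained minimization with an exact first-order oracle and a bounded initial level set. Suppose that $f$ is $L$-smooth and each set $\{f\le\min f+\Delta\}$ can be covered by $2^D$ balls of radius $\sqrt{\Delta/\mu}$, where $D\ge1$ and $\mu\le L$. Then a randomized method that does not know the coverings needs $\widetilde{\mathcal O}(D\sqrt{L/\mu})$ oracle calls, independently of the dimension. Smoothness is needed only along an unknown subspace of codimension at most $D$, provided that subgradients grow at most linearly. In particular, under these conditions the bound $\widetilde{\mathcal O}(d\sqrt{L/\mu})$ for min-min problems with a $d$-dimensional group of variables is attainable when the two groups are hidden by an unknown rotation. At high accuracy and for $L/\mu$ above a constant, both bounds are optimal up to logarithms. No deterministic method attains the entropy bound.

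*Keywords:* convex optimization, min-min problem, metric entropy, Vaidya's method, fast gradient method, randomized algorithm, lower bounds

## 1. INTRODUCTION

The complexity of convex minimization is usually estimated in one of two ways. The cost of accelerated gradient methods [1] depends on the size of the level sets and not on the dimension. The cost of cutting plane methods [2, 3] depends on the dimension and only logarithmically on the size. Gladin, Alkousa, and Gasnikov [4] combined the two for the min-min problem

$$\min_x\min_y F(x,y),\tag{1}$$

where $F$ is jointly convex, $x$ has small dimension $d$, and $F(x,\cdot)$ is $L$-smooth and $\mu$-strongly convex. They nested the fast gradient method in $y$ inside Vaidya's method in $x$. This gives linear convergence with $\widetilde{\mathcal O}(d\sqrt{L/\mu})$ oracle calls, although $F$ need not be smooth or strongly convex.

Related work treats mixed oracles [5], two smooth strongly convex groups [6], and saddle point problems with a small group [7]. All these methods are given the partition of the variables. For quadratics, conjugate gradients exploit a few exceptional eigenvalues without being told the eigenvectors [8]. For other functions, adaptation to unknown structure has been studied for decaying Hessian spectra with a Lipschitz Hessian [9], for unknown smooth pieces under quadratic growth [10], and for gradients near an unknown subspace [11].

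We ask which property of the function itself is responsible for the result of [4]. The level set of height $\Delta$ in problem (1) can be covered by $2^{\widetilde{\mathcal O}(d)}$ balls of radius $\mathcal O(\sqrt{\Delta/\mu})$. We prove that this covering property can replace both the strong convexity and the knowledge of the partition.

Let $e_D(K)$ be the least radius of $2^D$ balls covering $K$, and let $K_\Delta=\{f\le\min f+\Delta\}$. Consider an $L$-smooth convex function on $\mathbb R^n$ with a bounded initial level set $K_{\Delta_0}$. Our randomized method finds an $\varepsilon$-solution, with high probability, in

$$\widetilde{\mathcal O}\left(\sup_{\varepsilon\le\Delta\le\Delta_0}\ \min_{D\ge1}\ D\Big(1+e_D(K_\Delta)\sqrt{L/\Delta}\Big)\right)\tag{2}$$

oracle calls (Theorem 4). The choice $D=1$ gives the usual accelerated rates up to logarithms, including the rate under quadratic growth at a unique minimizer [12]. Larger values of $D$ lead to the following results.

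- The unconstrained problem (1) can be solved in $\widetilde{\mathcal O}(d\sqrt{L/\mu})$ calls without knowing the groups of variables. Smoothness in $x$ is unnecessary if subgradients grow at most linearly (Corollary 1).
- Quadratic growth is needed only away from an unknown set of small metric entropy, which may be curved or disconnected (Corollary 2).
- With $\widetilde{\mathcal O}(N)$ calls one reaches accuracy $L\,e_N(K_{\Delta_0})^2$. Up to a constant, this is the guarantee of exhaustive search over an optimal net of $2^N$ points (Corollary 3).

Theorem 6 gives a randomized lower bound that matches (2) up to logarithms at high accuracy. It applies to every family of constraints $e_D(K_\Delta)\le\gamma_D\sqrt{\Delta/L}$ with $\gamma_D$ above a constant. Theorem 7 shows that if the expression in parentheses in (2) is at most $N$, then deterministic methods can need $\widetilde\Omega(N^{3/2})$ calls.

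The method is a nested scheme with a learned decomposition $W\oplus W^\perp$. Whenever the interior problem on $W^\perp$ reveals a long, nearly flat segment, the direction of this segment joins $W$. The difficulty is to bound the number of such directions. For this purpose we carry *two* copies of the iterate and separate them along each new direction with a random sign. All other moves translate both copies or slightly contract their difference. The difference therefore retains every sign, and a level set covered by $2^D$ balls can retain only $\mathcal O(D)$ random signs.

Several tools come from earlier work. Assigning cutting plane coordinates as directions are discovered, and counting gradient directions near a subspace, appear in [11]. Running an accelerated method until one of its inequalities fails follows [13], and aggregation of subgradients goes back to [14]. The argument about random signs is the finite-class bound of online learning; see [15]. Entropy numbers also govern the rates of greedy approximation algorithms [16]. We know of no published bound of the form (2) for black-box convex minimization.

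Section 2 recalls the methods used. Section 3 contains the problem statement, the algorithm, and the upper bounds. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2. THE METHODS USED

All norms are Euclidean, and $P_V$ is the orthogonal projector onto a subspace $V$.

### 2.1. Fast Gradient Method

Let $\Psi$ be a finite $1$-strongly convex function with minimizer $y_*$. It need not be smooth.

**Algorithm 1.** The fast gradient method [1] with parameter $\theta\in(0,1]$.

Set $x^0=v^0=0$. For $j=0,1,\dots$ compute

$$y^j=\frac{x^j+\theta v^j}{1+\theta},\qquad g^j\in\partial\Psi(y^j),\qquad x^{j+1}=y^j-\theta^2g^j,\qquad v^{j+1}=(1-\theta)v^j+\theta(y^j-g^j).$$

The classical analysis uses smoothness only through the verifiable inequality

$$\Psi(x^{j+1})\le\Psi(y^j)-\tfrac12\theta^2\|g^j\|^2.\tag{3}$$

**Theorem 1** (cf. [1, 13]). *If (3) holds at steps $0,\dots,j-1$, then $\|y^j-y_*\|^2\le2(1-\theta)^j\|g^0\|^2$.*

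### 2.2. Vaidya's Method

We use the feasibility form of the method. In each round it proposes a point $c\in[-2R,2R]^q$ and receives a nonzero vector $b$. The corresponding cut is the half-space $\{\zeta:\langle b,\zeta-c\rangle\le0\}$. Trial points outside the cube are answered internally by a face of the cube.

**Theorem 2** [3]. *Let $0<\sigma\le R/4$. For any answers, after $\mathcal O(q\ln(qR/\sigma))$ rounds no ball of radius $\sigma$ inside the cube is contained in all the cuts. The arithmetic cost is polynomial in $q$ and $\ln(R/\sigma)$.*

### 2.3. Accelerated Gradient Method with Variance Reduction

**Theorem 3** [17]. *Let a $1$-strongly convex function $\Psi$ be the mean of $m$ smooth convex functions whose smoothness constants have mean at most $\ell$. Put $V=\Psi(0)-\Psi(y_*)+\ell\|y_*\|^2$. The Varag method finds $y$ with $\mathbb E\Psi(y)-\Psi(y_*)\le\varepsilon'$ using*

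$$\mathcal O\big((m+\sqrt{m\ell})\ln(2+m+V/\varepsilon')\big)$$

*gradients of the summands.*

## 3. STATEMENT OF THE PROBLEM AND THE RESULTS OBTAINED

Consider the problem $\min_{z\in\mathbb R^n}f(z)$, where $f$ is finite and convex and attains its minimum $f_*$ at $z_*$. An oracle call returns the exact value and a subgradient. An $\varepsilon$-solution is a point of $K_\varepsilon$, where $K_\Delta=\{z:f(z)\le f_*+\Delta\}$.

We say that $f$ is $L$-smooth, or $\mu$-strongly convex, *along* a subspace if its restriction to every translate of the subspace has this property. We make two assumptions.

**(A1)** The function $f$ is $L$-smooth along a subspace $S$ of codimension $k\ge0$.

**(A2)** We have $0\in K_{\Delta_0}\subseteq\{z:\|z\|\le R\}$, and $\|g\|\le G(1+\|z\|/R)$ for all $z$ and all $g\in\partial f(z)$.

The positive numbers $L,G,R,\Delta_0$ are known, whereas $S$ and $k$ are not. If $k=0$, one can take $G=LR$.

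**Definition 1.** For a compact set $K$ and an integer $D\ge1$, the entropy number $e_D(K)$ is the least radius for which $K$ can be covered by $2^D$ closed balls. Put

$$\mathcal C(\Delta)=\min_{D\ge\max\{1,k\}}D\Big(1+e_D(K_\Delta)\sqrt{L/\Delta}\Big).$$

**Theorem 4** (the main result). *Assume (A1) and (A2). Given $N\ge1$, $\varepsilon\in(0,\Delta_0)$, and $\beta\in(0,1/2)$, put*

$$\Lambda=\ln\Big(2+N+\frac{GR+LR^2}{\varepsilon}\Big).$$

*Approach 1 below makes $\mathcal O(N\Lambda^6\ln(\Lambda/\beta))$ oracle calls. If $\mathcal C(\Delta)\le N$ for all $\Delta\in[\varepsilon,\Delta_0]$, then it returns an $\varepsilon$-solution with probability at least $1-\beta$.*

The method uses no information about the coverings apart from the budget $N$. Its arithmetic cost is polynomial in $n$, $N$, $\Lambda$, and $\ln(1/\beta)$. Below, $\widetilde{\mathcal O}$ hides powers of $\Lambda$ and $\ln(1/\beta)$. All upper bounds assume (A2) and have success probability at least $1-\beta$.

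**Corollary 1** (unknown groups of variables). *Let $f$ be $L$-smooth and $\mu$-strongly convex, $0<\mu\le L$, along an unknown subspace of codimension $d\ge1$. Then an $\varepsilon$-solution can be found in $\widetilde{\mathcal O}(d\sqrt{L/\mu})$ calls.*

**Corollary 2** (growth away from an unknown set). *Assume (A1), and let $0<\mu\le L$. Suppose that*

$$f(z)-f_*\ge\tfrac\mu2\operatorname{dist}^2(z,\mathcal M)\qquad\text{on }K_{\Delta_0},$$

*where the unknown set $\mathcal M$ can be covered by $2^D$ balls of radius $\sqrt{\var\varepsilon/\mu}$, $D\ge1$. Then $\widetilde{\mathcal O}((D+k)\sqrt{L/\mu})$ calls suffice.*

For example, $\mathcal M$ may be a Lipschitz image of a $d$-dimensional cube, or a bounded set of $d$-sparse vectors in an unknown basis. In these cases $D$ is $d$ times a logarithm, which in the second case includes $\ln n$.

**Corollary 3** (rates from the initial level set). *Let $f$ be $L$-smooth. If*

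$$\varepsilon\ge\frac{L}{N^2}\min_{1\le D\le N}\big(D\,e_D(K_{\Delta_0})\big)^2,$$

*then $\widetilde{\mathcal O}(N)$ calls suffice. In particular, if $e_D(K_{\Delta_0})\le AD^{-s}$ with $s>1$, then accuracy $LA^2N^{-2s}$ is reached in $\widetilde{\mathcal O}(N)$ calls.*

### 3.1. The Interior Problem

The following procedure tries to produce a cut in a given subspace $W$ by minimizing along $W^\perp$. If it fails, it returns another useful object. Write $P^\perp=I-P_W$.

**Assertion 1.** *Let $B\ge100$ and $1\le\ell\le B$. Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $\ell$-smooth along $S$, and suppose that*

$$\varphi(0)\le0,\qquad\varphi(x)\le100\ \Rightarrow\ \|x\|\le B,\qquad\|g\|\le B(1+\|x\|)\quad\forall g\in\partial\varphi(x).\tag{4}$$

*Given $W$ and $a\in W$ with $\|a\|\le B$, a deterministic procedure that does not know $S$ makes $\mathcal O(\sqrt\ell\ln^2B)$ calls and returns one of the following:*

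*(a) a descent: a point $x$ with $\varphi(x)\le-25$;*

*(b) a segment: a point $x$ and a unit vector $h\perp W$ with $\varphi(x\pm h/2)\le100$;*

*(c) a cut: a vector $b\in W$ such that $\langle b,x-a\rangle<0$ whenever $\varphi(x)\le-50$;*

*(d) a nonsmooth direction: a vector $\omega$ with $\|P^\perp\omega\|=1$, $\|P_S\omega\|\le1/2$, and $\|\omega\|\le B^{\mathcal O(1)}$.*

It is essential that the segment in (b) is exactly orthogonal to $W$ and that $\varphi$ is bounded on it by an absolute constant.

### 3.2. The Method with Two Copies

The two copies of the iterate are $z\pm v$. Their mean value is

$$\Phi(z,v)=\tfrac12\big(f(z+v)+f(z-v)\big)\ge f(z).$$

**Algorithm 2.** One attempt to reduce the error.

*Input:* a point $z^0$, numbers $\Delta,\rho>0$, and an integer $D\ge1$.

1. With sufficiently large absolute constants $C_0,C_1$, put
$$J=48D,\quad M=16J,\quad\alpha=\frac1M,\quad r=\frac{48\rho}{\sqrt J},\quad\tau=\frac{\alpha\Delta}{100},\quad\ell=1+\frac{Lr^2}{\tau},$$
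$$Z=2+D+\frac{GR+LR^2}{\Delta},\quad B=Z^{C_0},\quad J'=\lceil C_1D\ln B\rceil,\quad q=J+J',\quad\sigma=\frac{\Delta}{16G}.$$

2. Set $z=z^0$, $v=0$, and $W=\{0\}$. Maintain an orthonormal basis $w_1,w_2,\dots$ of $W$. Start Vaidya's method in $[-2R,2R]^q$.

3. Let $c$ be its current proposal, and put $\hat c=\sum_{i\le\dim W}c_iw_i$. Apply Assertion 1 to
$$\varphi(x)=\frac{\Phi(z+rx,(1-\alpha)v)-\Phi(z,v)}{\tau},\qquad a=\frac\alpha r(\hat c-P_Wz).\tag{5}$$

4. Proceed according to the outcome.
   - (a) Set $z:=z+rx$ and $v:=(1-\alpha)v$.
   - (b) Draw a fresh uniform sign $\xi$. Set $z:=z+rx$ and $v:=(1-\alpha)v+\xi rh/2$. Append $h$ to the basis.
   - (c) If $b\ne0$, pass its coordinates, padded with zeros, to Vaidya's method.
   - (d) Append $P^\perp\omega$ to the basis.

5. Return to Step 3 unless one of the following holds.
   - (S1) $\Phi(z,v)>f(z^0)+2\Delta$.
   - (S2) Outcome (b) has occurred $J$ times.
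   - (S3) Outcome (d) has occurred $J'$ times.
   - (S4) A cut with $b=0$ was returned, or the rounds in Theorem 2 are exhausted.
   - (S5) Outcomes (a) and (b) have occurred $M$ times in total.

*Output:* the visited point $z$ with the least value of $f$.

**Assertion 2.** *Assume (A1) and (A2). Let $f(z^0)\le f(0)$, $\Delta\le\Delta_0$, and $\min\{R,\sqrt{\Delta/L}\}\le\rho\le R$. Then Algorithm 2 makes*

$$\mathcal O\big(D(1+\rho\sqrt{L/\Delta})\ln^4Z\big)$$

*calls. If, in addition, $z^0\in K_\Delta$, $k\le D$, and $e_D(K_\Delta)\le\rho$, then its output lies in $K_{0.96\Delta}$ with probability at least $1/11$.*

**Approach 1** (the main case). Start at $0$ and run through $\Delta=0.96^i\Delta_0$, $i=0,1,\dots$, while $\Delta>\varepsilon$. For each $\Delta$ and each $D\in\{1,2,4,\dots\}$ with $D\le2N$, call Algorithm 2 with

$$\rho=\min\big\{R,\ (2N/D)\sqrt{\Delta/L}\big\}.$$

Repeat each call $\mathcal O(\ln(\Lambda/\beta))$ times, always starting from the best point found. Return the best point.

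### 3.3. Minimizing a Sum of Functions

**Approach 2** (finite sums). Proceed as in Approach 1 with a single given $D$ and with $\rho=\min\{R,\sqrt{\Delta/\mu}\}$. Use Varag instead of Algorithm 1 inside Assertion 1.

**Theorem 5.** *Let $f=\frac1m\sum_{i=1}^mf_i$ satisfy (A2), where each $f_i$ is convex and $L_i$-smooth on $\mathbb R^n$. Put $L=\frac1m\sum_iL_i$, and let $0<\mu\le L$. Suppose that $e_D(K_\Delta)\le\sqrt{\Delta/\mu}$ for all $\Delta\in[\varepsilon,\Delta_0]$. Then Approach 2 finds an $\varepsilon$-solution with an expected number*

$$\widetilde{\mathcal O}\big(mD+D\sqrt{mL/\mu}\big)$$

*of calls to the summands. Here $\widetilde{\mathcal O}$ also hides $\ln m$.*

For jointly smooth summands, as in partially regularized logistic regression, this recovers the total count in [4, Theorem 6] without using the partition.

## 4. LOWER BOUNDS

The first bound adapts Nesterov's quadratic function [1] by the random rotation technique of [18].

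**Theorem 6.** *There are absolute constants $L,C$ with the following property. For every integer $T\ge2$ there is a family of $L$-smooth convex functions in dimension $T^{\mathcal O(1)}$, satisfying (A2) with $\Delta_0=1/2$, $R=CT$, and $G=LR$, such that:*

1. *$e_D(K_\Delta)\le C(1+T/D)\sqrt{\Delta/L}$ for all $D\ge1$ and $\Delta>0$;*
2. *for each $1\le d\le T$, every member is $L(d/(CT))^2$-strongly convex along a subspace of codimension $d$;*
3. *every randomized method making fewer than $T$ calls has, on some member, probability at most $1/4$ of finding a $1/(20T)$-solution.*

Fix any sequence $\gamma_D\ge4C$, and consider the class defined by $e_D(K_\Delta)\le\gamma_D\sqrt{\Delta/L}$ for all $D$ and $\Delta$. This class contains the family above with $T=\lfloor\min_DD\gamma_D/(2C)\rfloor$. Theorems 4 and 6 thus show that its randomized complexity at this accuracy is

$$\widetilde\Theta\Big(\min_DD\gamma_D\Big).$$

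Here $\Lambda=\mathcal O(\ln T)$, so the two bounds differ only by a power of $\ln T$. Similarly, the choice $T=\lfloor d\sqrt{L/\mu}/C\rfloor$ shows that Corollary 1 is optimal up to logarithms when $L/\mu\ge4C^2$.

The second bound shows that Theorem 4 requires randomization.

**Theorem 7.** *Let $T\ge2$ and $n\ge2T$. For every deterministic method making fewer than $T$ calls, there is a $4$-smooth convex function on which its error is at least $1/(2T)$ and for which*

$$\mathcal C(\Delta)=\mathcal O(T^{2/3}\ln T)\qquad\forall\Delta>0.$$

*This function satisfies (A2) with $\Delta_0=1/2$ and $R,G=\mathcal O(T)$.*

## 5. CONCLUSIONS

In the unconstrained setting, the low dimension and partial strong convexity assumed in [4] can be replaced by a bound on the metric entropy of the level sets. The subspace of smoothness need not be known either. A randomized nested method then attains the optimal complexity up to logarithms in the classes of Section 4, whereas deterministic methods lose a polynomial factor.

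We have not optimized the constants or the powers of the logarithm, and we make no claim about practical speed. Unlike [4], we count calls to the full oracle, since partial oracles are unavailable when the groups are unknown. Constraints and noisy oracles are not treated.

## APPENDIX

**Proof of Theorem 1.** Put

$$V_j=\Psi(x^j)-\Psi(y_*)+\tfrac12\|v^j-y_*\|^2,\qquad\bar v=(1-\theta)v^j+\theta y^j.$$

Apply convexity at $y^j$ to $x^j$ and strong convexity at $y^j$ to $y_*$. Together with (3) and the identity $y^j-x^j=\theta(v^j-y^j)$, this gives

$$\Psi(x^{j+1})-\Psi(y_*)\le(1-\theta)\big(\Psi(x^j)-\Psi(y_*)\big)+\theta\langle g^j,\bar v-y_*\rangle-\tfrac\theta2\|y^j-y_*\|^2-\tfrac{\theta^2}2\|g^j\|^2.$$

Add $\frac12\|v^{j+1}-y_*\|^2=\frac12\|\bar v-y_*-\theta g^j\|^2$ and use convexity of the squared norm. We obtain $V_{j+1}\le(1-\theta)V_j$. Strong convexity gives $V_0\le\|g^0\|^2$. Both $x^j$ and $v^j$ lie within $\sqrt{2V_j}$ of $y_*$, and hence so does $y^j$. ■

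**Proof of Assertion 1.** To obtain (b), it suffices to find two points with $\varphi\le100$ whose difference lies in $W^\perp$ and has norm at least $1$.

*Step 1: a proximal call.* Given $u$ with $\|u\|\le3B$, we find either outcome (d) or a point $p\in u+W^\perp$ and $g\in\partial\varphi(p)$ such that

$$\|P^\perp g+p-u\|\le1.\tag{A.1}$$

Run Algorithm 1 on $\Psi(y)=\varphi(u+y)+\frac12\|y\|^2$, $y\in W^\perp$, with $\theta^2=1/(10\ell)$. At each step, stop if $\|g^j\|\le1$, which is (A.1) for $p=u+y^j$. Otherwise test (3).

Up to and including the first failed test, Theorem 1 and (4) bound all query points and subgradients by $B^{\mathcal O(1)}$. If the test succeeds at step $j$, then

$$\|g^j\|^2\le20\ell\big(\Psi(y^j)-\Psi(y_*)\big)\le B^{\mathcal O(1)}(1-\theta)^{j/2}.$$

Thus within $\mathcal O(\sqrt\ell\ln B)$ steps we either obtain (A.1) or see a failed test.

Suppose that the test fails. Put $w=x^{j+1}-y^j\in W^\perp$, so that $\|w\|>1/(10\ell)$. Let $\omega_0$ be the subgradient of $\varphi$ at $u+x^{j+1}$ minus the one used at $u+y^j$. By convexity and the failure of (3),

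$$\langle\omega_0+w,w\rangle\ge\Psi(x^{j+1})-\Psi(y^j)-\langle g^j,w\rangle>5\ell\|w\|^2.$$

Hence $\langle\omega_0,w\rangle>4\ell\|w\|^2$.

For any $g\in\partial\varphi(x)$, $g'\in\partial\varphi(x')$, and $s\in S$, we have

$$\varphi(x)+\langle g,x'+s-x\rangle\le\varphi(x'+s)\le\varphi(x')+\langle g',s\rangle+\tfrac\ell2\|s\|^2.$$

Take $s=P_S(g-g')/\ell$, exchange the roles of $x$ and $x'$, and add the two inequalities. This gives $\|P_S(g'-g)\|^2\le\ell\langle g'-g,x'-x\rangle$. Consequently,

$$\|P^\perp\omega_0\|^2\ge\frac{\langle\omega_0,w\rangle^2}{\|w\|^2}\ge4\ell\langle\omega_0,w\rangle\ge4\|P_S\omega_0\|^2.$$

Also $\|P^\perp\omega_0\|\ge4\ell\|w\|>0.4$. Therefore $\omega=\omega_0/\|P^\perp\omega_0\|$ satisfies (d).

From now on, assume that all proximal calls return (A.1). Define

$$E(u)=\min_{y\in W^\perp}\Big\{\varphi(u+y)+\tfrac12\|y\|^2\Big\},\qquad\hat E(u)=\varphi(p)+\tfrac12\|p-u\|^2.$$

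The function $E$ is convex, and $E\le\varphi$. By (A.1) and strong convexity,

$$E(u)\le\hat E(u)\le E(u)+\tfrac12.$$

*Step 2: moving toward $a$ at a bounded level.* We maintain a number $s\in\{\frac12,\frac14,\dots\}$ and a point $x$ with

$$P_Wx=sa,\qquad\varphi(x)\le25.$$

Initially, $s=2^{-\lceil2\log_2B\rceil}$ and $x=sa$. Then $\|x\|\le1/B$, and $\varphi(x)\le2$ by (4).

Make a proximal call at $2x$. If $\hat E(2x)\le75$, put $t=2$. Otherwise, use bisection to find $t\in(1,2)$ with $50\le\hat E(tx)\le75$.

The endpoints of the bisection interval satisfy $E(t_-x)\le50$ and $E(t_+x)\ge74$. By convexity,

$$\frac{24}{t_+-t_-}\le E(3x)-E(2x)\le\varphi(3x)\le B^{\mathcal O(1)}.$$

So the bisection ends after $\mathcal O(\ln B)$ calls.

Let $(p,g)$ be the answer at $u=tx$. Then $\varphi(p)\le75$. If $\varphi(p)\le-25$, return (a). Otherwise $\|p-u\|^2\le200$, and (A.1) gives

$$\|P^\perp g\|\le16.\tag{A.2}$$

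There are three remaining cases.

- Suppose that $\varphi(p)\le25$ and bisection was used. Then $\|p-u\|^2\ge50$, so the vector $p/t-x=(p-u)/t\in W^\perp$ has norm greater than $1$. Since $\varphi(0)\le0$, convexity gives $\varphi(p/t)\le25$. Return (b).
- Suppose that $\varphi(p)\le25$, bisection was not used, and $2s<1$. Replace $(s,x)$ by $(2s,p)$ and repeat.
- In every other case, either $\varphi(p)>25$ or $P_Wp=a$. Go to Step 3.

There are $\mathcal O(\ln B)$ doublings and at most one bisection.

*Step 3: constructing a cut.* We maintain an affine function $\mathcal A\le\varphi$ with $\mathcal A(p)\ge\varphi(p)-22$. Initially, $\mathcal A(x)=\varphi(p)+\langle g,x-p\rangle$. Write $\nu=P^\perp\nabla\mathcal A$.

While $\|\nu\|>1/B$, make a proximal call at $p-4\nu/\|\nu\|$, and denote its answer by $(p',g')$. We have

$$\varphi(p')\le\varphi(p)+8+\tfrac12<100.$$

If $\|p'-p\|\ge1$, return (b). Otherwise (A.1) yields

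$$\big\|P^\perp g'+4\nu/\|\nu\|\big\|\le2.\tag{A.3}$$

In particular, $\|P^\perp g'\|\le6$. Put $\mathcal A'(x)=\varphi(p')+\langle g',x-p'\rangle$. By (A.2), $\varphi(p')\ge\varphi(p)-16$, and hence $\mathcal A'(p)\ge\varphi(p)-22$. Replace $\mathcal A$ by

$$\frac{4\mathcal A+\|\nu\|\mathcal A'}{4+\|\nu\|}.$$

The invariant is preserved, and by (A.3) the norm of $\nu$ is at least halved. After $\mathcal O(\ln B)$ calls we have $\|\nu\|\le1/B$.

Since $\|p\|\le B$, it follows that $\mathcal A(P_Wp)\ge\varphi(p)-23$. If $P_Wp=a$, then $\mathcal A(a)>-48$. If $\varphi(p)>25$, then $\mathcal A(tsa)>0\ge\mathcal A(0)$ with $0<ts\le1$, and so $\mathcal A(a)>0$.

On the other hand, $\varphi(x)\le-50$ implies $\|x\|\le B$ and therefore $\mathcal A(P_Wx)\le-49$. Thus $b=P_W\nabla\mathcal A$ satisfies (c). In total we have made $\mathcal O(\ln B)$ proximal calls. ■

**Proof of Assertion 2.** Convexity gives

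$$K_{t\Delta}\subseteq z_*+t(K_\Delta-z_*),\qquad t\ge1.\tag{A.4}$$

Moreover, $\Delta_0\le4GR$. Indeed, $f\ge f_*+\Delta_0$ on the sphere $\|z\|=R$, and $f$ is $2G$-Lipschitz inside it. In particular, $\sigma\le R/4$.

*Step 1: applicability of Assertion 1 and the cost.* The function $\Phi(z,\cdot)$ is convex and even, so $\varphi(0)\le0$ in (5).

Before each call, (S1) does not hold. Hence $\varphi(x)\le100$ implies $z,z+rx\in K_{4\Delta_0}$. By (A.4), we get $\|z\|\le9R$ and $\|x\|\le16R/r$.

The vectors $h$ in outcome (b) are orthonormal, so $\|v\|\le r\sqrt J/2\le24R$. The parameters satisfy

$$r\le7R,\qquad R/r=\mathcal O(Z),\qquad Gr/\tau=\mathcal O(Z^2),\qquad\ell=\mathcal O(1+L\rho^2/\Delta).$$

Finally, $\|a\|\le(2\sqrt q+9)R/r$. Together with (A1) and (A2), these bounds give all hypotheses of Assertion 1, once $C_1$ is fixed and $C_0$ is large enough.

Assertion 1 is called at most

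$$M+J'+\mathcal O(q\ln(qR/\sigma))=\mathcal O(D\ln^2Z)$$

times. This proves the cost bound. Now assume that $z^0\in K_\Delta$, $k\le D$, and $e_D(K_\Delta)\le\rho$.

*Step 2: rule (S3) never applies.* Suppose that outcome (d) has produced $j\ge\max\{1,2k\}$ vectors, and let $\Omega$ be the matrix with these columns. Each column is at distance at least $1$ from the span of the preceding ones. Hence $\det(\Omega^\top\Omega)\ge1$.

The matrix $\Omega-P_S\Omega$ has rank at most $k$. So the squared singular values of $\Omega$ other than the $k$ largest have sum at most $\|P_S\Omega\|_F^2\le j/4$. There are $j-k\ge j/2$ of them, and the inequality of arithmetic and geometric means bounds their product by $2^{-j/2}$. Therefore

$$1\le\big(jB^{\mathcal O(1)}\big)^k\,2^{-j/2}.$$

Since $k\le D\le B$, this gives $j=\mathcal O(D\ln B)$. For large $C_1$ we have $j<J'$.

*Step 3: the values of the copies.* Let $n_a$ and $n_b$ count outcomes (a) and (b), and define

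$$X=\Phi(z,v)-f_*+\frac{\alpha\Delta}{4}\,n_a+\alpha\Delta(J-n_b)\ge0.$$

Outcome (a) decreases $\Phi$ by at least $25\tau=\alpha\Delta/4$. In outcome (b), put $z'=z+rx$ and $v'=(1-\alpha)v$. Regrouping the four values of $f$ gives

$$\mathbb E_\xi\,\Phi\Big(z',v'+\frac{\xi rh}2\Big)=\frac12\Big[\Phi\Big(z'+\frac{rh}2,v'\Big)+\Phi\Big(z'-\frac{rh}2,v'\Big)\Big]\le\Phi(z,v)+\alpha\Delta.$$

The other outcomes do not change $X$. Thus $X$ is a nonnegative supermartingale with initial value at most $17\Delta/16$. By the maximal inequality, the event

$$\mathcal G_1=\{X<19\Delta/16\text{ throughout the run}\}$$

has probability at least $2/19$. On $\mathcal G_1$, rule (S1) never applies, and both copies $z\pm v$ stay in $K_{3\Delta}$.

*Step 4: the number of segments.* By (A.4), the set $K_{3\Delta}$ is covered by $2^D$ balls of radius $3\rho$. Let $\mathcal N$ be the set of differences of their centers. This set is independent of the random signs, and $|\mathcal N|\le4^D$.

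Let $h_j,\xi_j$ belong to the $j$th outcome (b). Since $h_j$ is determined before $\xi_j$ is drawn, for fixed $u\in\mathcal N$ the event $\xi_j\langle h_j,u\rangle>0$ has conditional probability at most $1/2$.

Let $\mathcal G_2$ be the event that, for every $u\in\mathcal N$, this inequality holds for fewer than $3J/4$ indices. Hoeffding's inequality and the union bound give

$$1-\mathbb P(\mathcal G_2)\le4^De^{-J/8}=(4e^{-6})^D<0.01.$$

Suppose that (S2) applies on $\mathcal G_1\cap\mathcal G_2$. At that moment,

$$2v=r\sum_{j=1}^J\lambda_j\xi_jh_j,\qquad\lambda_j\ge(1-1/M)^M\ge\tfrac14,$$

where the $h_j$ are orthonormal. Since $z\pm v\in K_{3\Delta}$, some $u\in\mathcal N$ satisfies $\|2v-u\|\le6\rho$.

Each index with $\xi_j\langle h_j,u\rangle\le0$ contributes at least $r^2/16$ to $\|2v-u\|^2$. The number of such indices is therefore at most $576\rho^2/r^2=J/4$. This contradicts $\mathcal G_2$. So (S2) does not apply on $\mathcal G_1\cap\mathcal G_2$.

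*Step 5: the cuts.* Suppose that $\mathcal G_1\cap\mathcal G_2$ occurs but the output is outside $K_{0.96\Delta}$. Then $\Phi(z,v)>f_*+0.96\Delta$ throughout the run.

If $\|y-z_*\|\le\sigma$, then $f(y)\le f_*+3G\sigma\le f_*+\Delta/4$. For $x=\alpha(y-z)/r$ we have

$$z+rx\pm(1-\alpha)v=(1-\alpha)(z\pm v)+\alpha y.$$

By convexity,

$$\varphi(x)\le\frac\alpha\tau\big(f(y)-\Phi(z,v)\big)\le-50.$$

Thus every cut satisfies $\langle b,y-\hat c\rangle<0$ for all such $y$. In particular, $b\ne0$.

Take the coordinates of $P_Wz_*$ in the final basis and pad them with zeros. The ball of radius $\sigma$ about this point of $\mathbb R^q$ lies in the cube. It also lies in all the cuts, since unassigned coordinates do not enter them. By Theorem 2, rule (S4) does not apply.

The run must therefore end by (S5), with $n_a\ge15J$. But then

$$\Phi(z,v)-f_*\le X-\frac{15}{64}\Delta<\frac{61}{64}\Delta<0.96\Delta,$$

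a contradiction. The success probability is at least $2/19-0.01>1/11$. ■

**Proof of Theorem 4.** There are $\mathcal O(\Lambda)$ values of $\Delta$ and $\mathcal O(\Lambda)$ values of $D$. For each pair, $D(1+\rho\sqrt{L/\Delta})\le4N$ and $\ln Z=\mathcal O(\Lambda)$. The cost bound follows from Assertion 2.

Suppose that a stage starts in $K_\Delta$. Let $D'\le N$ attain the minimum in $\mathcal C(\Delta)$, and choose a power of two $D\in[D',2D')$. Then $D\ge k$, and

$$e_D(K_\Delta)\le\min\big\{R,(N/D')\sqrt{\Delta/L}\big\}\le\rho.$$

Each attempt with this $D$ reaches $K_{0.96\Delta}$ with conditional probability at least $1/11$. Repetition and a union bound over the stages complete the proof. ■

**Proof of Corollaries 1–3.** In Corollary 1, let $Y$ be the unknown subspace, and put $\delta=\min\{\varepsilon/(3G),\sqrt{\varepsilon/L}\}$. Partition the ball of radius $R$ in $Y^\perp$ into at most $(1+4R/\delta)^d$ sets of diameter at most $\delta$.

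Let $\Delta\in[\varepsilon,\Delta_0]$, and suppose that $z,z'\in K_\Delta$ project to the same set. The point $z''=P_Yz'+P_{Y^\perp}z$ has norm at most $2R$ and lies within $\delta$ of $z'$. Hence $z''\in K_{2\Delta}$. Since $z-z''\in Y$,

$$f_*\le f\Big(\frac{z+z''}2\Big)\le f_*+\frac32\Delta-\frac\mu8\|z-z''\|^2.$$

It follows that $\|z-z'\|^2\le13\Delta/\mu$. Thus $e_D(K_\Delta)\le4\sqrt{\Delta/\mu}$ for $D=d\lceil\log_2(1+4R/\delta)\rceil$, and Theorem 4 applies with $k=d$.

In Corollary 2, $e_{D+k}(K_\Delta)\le3\sqrt{\Delta/\mu}$. In Corollary 3, the inclusion $K_\Delta\subseteq K_{\Delta_0}$ gives $\mathcal C(\Delta)\le2N$. Both statements follow from Theorem 4. ■

**Proof of Theorem 5.** In a proximal call, $\Psi$ is the mean of $m$ convex functions whose mean smoothness constant is at most $\ell=\mathcal O(L/\mu)$. Apply Theorem 3 with $\varepsilon'=1/(4\ell)$, noting that $V\le B^{\mathcal O(1)}$. Then $\mathbb E\|\nabla\Psi(y)\|^2\le1/2$, so (A.1) holds with probability at least $1/2$.

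Check (A.1) with a full gradient, and repeat until it holds. The expected cost is $\widetilde{\mathcal O}(m+\sqrt{mL/\mu})$. The rest of the analysis uses only (A.1) and the independence of each new sign from the past. There are $\widetilde{\mathcal O}(D)$ proximal calls in total. ■

**The quadratic function used in Theorems 6 and 7.** Let $U$ have orthonormal columns $U_1,\dots,U_T$. Put $u=U^\top z$, $u_0=1$, and $z_\perp=z-Uu$. Define

$$Q(z)=\frac12\sum_{j=1}^T(u_j-u_{j-1})^2+\frac12\|z_\perp\|^2.$$

Its minimum is $0$ and is attained at $U\mathbf 1$. Also $Q(z)\ge(1-u_T)^2/(2T)$.

The Hessian $A$ of $Q$ has the eigenvalues $4\sin^2\frac{(2j-1)\pi}{4T+2}$, $1\le j\le T$, and all its other eigenvalues equal $1$. Hence $A\preceq4I$, and its eigenvalues in increasing order satisfy

$$\lambda_j(A)\ge\big(j/(2T)\big)^2,\qquad1\le j\le T+1.\tag{A.5}$$

In particular, the set $\{Q\le1\}$ lies in a ball of radius $\mathcal O(T)$ about $0$.

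**Proof of Theorem 6.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $0<\eta<1$, put $\psi(s)=s\chi(|s|/\eta)$. Let $H(s)=s^2/2$ for $|s|\le\eta$, and $H(s)=\eta|s|-\eta^2/2$ otherwise. Define

$$f_0(z)=Q(z)+\sum_{j=2}^T\psi(u_{j-1})\psi(u_j)+C_2\sum_{j=1}^TH(u_j)+H(u_T)+\frac{C_2+1}2\|z_\perp\|^2.$$

The Hessian of each product is bounded by an absolute constant, and it vanishes unless both arguments lie in $(-\eta,\eta)$. Thus, for a large absolute constant $C_2$, the function $f_0-Q$ is convex and $\mathcal O(1)$-smooth.

Put $\eta=1/(16(C_2+1)T^2)$ and $R_1=4\sqrt T$, and let

$$f(z)=\chi(\|z\|/R_1)f_0(z)+C_3\max\{0,\|z\|-R_1/4\}^2.$$

For $\|z\|\le R_1/2$, this is $f_0$ plus a convex function. For $\|z\|\ge R_1/2$, the Hessian of the first term has norm $\mathcal O(1)$ almost everywhere, and the Hessian of the second is at least $C_3I$. So for a large absolute constant $C_3$, the function $f$ is $\mathcal O(1)$-smooth and $f-Q$ is convex.

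The value and the gradient of $f-Q$ vanish at $0$, so $f\ge Q$. Also $f_*\le f(U\mathbf 1)\le1/(16T)$. This gives (A2), and statement 2 follows from (A.5).

Next, $K_\Delta-z_*$ lies in the ellipsoid $\{w:\langle Aw,w\rangle\le2\Delta\}$. Its $j$th semiaxis is at most $a_j=2T\sqrt{2\Delta}/j$ for $j\le T+1$. Let $i=\min\{T,\lfloor D/4\rfloor\}$. By comparison of volumes, the projection of the ellipsoid onto the first $i$ axes is covered by at most

$$\prod_{j\le i}\frac{3a_j}{a_{i+1}}=3^i\frac{(i+1)^i}{i!}\le(3e)^i\le2^D$$

balls of radius $a_{i+1}$. Hence $e_D(K_\Delta)\le2a_{i+1}$, which is statement 1.

For statement 3, choose $U$ uniformly at random and regard the output as query number $T$. If $\|z\|>R_1$, the answer does not depend on $U$. If $|u_j|<\eta/2$ for all $j\ge t$, then in a neighborhood of $z$,

$$f_0(z)=f_0\Big(\sum_{j\le t}u_jU_j\Big)+\frac{C_2+2}2\Big(\|z\|^2-\sum_{j\le t}u_j^2\Big).$$

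The right-hand side depends only on $U_1,\dots,U_t$. Run the method against an oracle that uses this expression for $f_0$ at step $t$. The query $z_t$ then depends only on $U_1,\dots,U_{t-1}$ and the random seed. By Chebyshev's inequality, for $j\ge t$,

$$\mathbb P\big(\|z_t\|\le R_1,\ |\langle U_j,z_t\rangle|\ge\eta/2\big)\le\frac{4R_1^2}{\eta^2(n-T)}.$$

For a suitable $n=T^{\mathcal O(1)}$, none of these events occurs with probability at least $3/4$. In that case the run coincides with the true one. The output then has either $|u_T|\le1/2$ or norm greater than $R_1$, so its value is at least $1/(8T)$. Its error is at least $1/(16T)$. Averaging over $U$ completes the proof. ■

**Proof of Theorem 7.** Run the method on $Q$, and regard its output as $z_T$. After query $z_t$, choose $U_t$ orthogonal to $z_1,\dots,z_t$ and $U_1,\dots,U_{t-1}$. The answer at $z_t$ depends only on $U_1,\dots,U_t$, so this resisting oracle [2] is consistent. Since $\langle U_T,z_T\rangle=0$, we have $Q(z_T)\ge1/(2T)$.

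Add $0$ and $z_*=U\mathbf 1$ to the list of points $z_i$, and put

$$p_i=z_i-\tfrac14\nabla Q(z_i),\qquad c_i=Q(z_i)-\tfrac18\|\nabla Q(z_i)\|^2.$$

The function $c_i+2\|z-p_i\|^2$ majorizes $Q$ and equals $Q$ at $z_i$. As in smooth convex interpolation [19], define

$$f(z)=\min_\pi\Big\{\sum_i\pi_ic_i+2\Big\|z-\sum_i\pi_ip_i\Big\|^2\Big\},$$

where $\pi$ ranges over probability vectors. This is the Moreau envelope of a convex function, so it is convex and $4$-smooth.

Jensen's inequality gives $f\ge Q$, with equality at every $z_i$. The gradients therefore agree at these points as well. So the method has the same run and the same error on $f$ as on $Q$, and (A2) holds.

Let $z\in K_\Delta$, take an optimal $\pi$, and put $\bar p=\sum_i\pi_ip_i$. Since $c_i\ge Q(p_i)\ge0$, we have $\|z-\bar p\|\le\sqrt\Delta$ and $\sum_i\pi_iQ(p_i)\le\Delta$.

Put $s=\lceil T^{2/3}\rceil$, and let $P$ project onto the orthogonal complement of the first $s$ eigenvectors of $A$. By (A.5),

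$$\sum_i\pi_i\|P(p_i-z_*)\|^2\le8\Delta T^2/s^2.$$

We now use Maurey's sampling argument [20]. The mean of $s$ independent samples $Pp_i$, drawn according to $\pi$, has mean squared distance at most $8\Delta T^2/s^3\le8\Delta$ from $P\bar p$. There are at most $(T+2)^s$ such means, and one of them lies within $4\sqrt\Delta$ of $Pz$.

The remaining $s$ coordinates of $z-z_*$ lie in a ball of radius $2T\sqrt{2\Delta}$. This ball is covered by $\mathcal O(T)^s$ balls of radius $\sqrt\Delta$. Hence $e_D(K_\Delta)\le5\sqrt\Delta$ for some $D=\mathcal O(s\ln T)$, which proves the theorem. ■
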